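\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bsrho}{{\boldsymbol{\rho}}}
\newcommand{\bsnu}{{\boldsymbol{\nu}}}
\newcommand{\bsmu}{{\boldsymbol{\mu}}}
\newcommand{\bsla}{{\boldsymbol{\lambda}}}
\newcommand{\bse}{{\boldsymbol{e}}}
\newcommand{\bsy}{{\boldsymbol{y}}}
\newcommand{\bszero}{{\boldsymbol{0}}}

\title{A short proof of sparse Taylor approximation rates\\
for affine parametric saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

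\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen and Ghattas that solutions of
affine parametric saddle point problems admit $N$-term Taylor approximations
with error $O(N^{-r})$, where $r$ does not depend on the number of parameters.
The Taylor coefficients, taken together, solve a single saddle point problem
with the coercivity and inf-sup constants of the original one. Brezzi's
theorem therefore bounds them all at once. Their summability follows by a
geometric series for globally supported basis functions, and by H\"older's
inequality for locally supported ones. No holomorphic extension, choice of
radii for each multi-index, or estimate of multinomial coefficients is needed.
In the locally supported case the proof also raises the rate of Chen and
Ghattas by $1/2$ for the Lagrange multiplier, and for both unknowns on
downward closed index sets.
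\end{abstract}

\section{Introduction}

Models of viscous flow, flow in porous media and electromagnetic fields
contain material coefficients that are seldom known exactly. When such a
coefficient is expanded in a series, the solution becomes a function of
infinitely many parameters. Its statistical analysis is much cheaper if this
function is close to a polynomial with few terms. One therefore asks for
approximation rates that do not suffer from the number of parameters.

For elliptic equations, such rates have been obtained along two routes.
Cohen, DeVore and Schwab \cite{CDS10,CDS11} assume that the norms of the basis
functions in the expansion are $\ell^s$-summable for some $s<1$. In
\cite{CDS11} they extend the solution holomorphically and apply Cauchy's
formula on a different polydisc for each Taylor coefficient. They then sum the
resulting bounds using Stirling's inequalities and a summability theorem for
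multinomial sequences from \cite{CDS10}. Downward closed index sets are
treated in \cite{CCDS13}. Bachmayr, Cohen and Migliorati \cite{BCM17} assume
instead a pointwise condition suited to locally supported basis functions.
They prove a weighted $\ell^2$ bound by showing that the energy of the Taylor
coefficients contracts from one degree to the next; see \cite{HS23} for a
non-affine extension. This approach can replace Cauchy's formula in the first
route \cite[Remark 2.1]{BCM17}, but the choice of radii and the multinomial
summation remain.

Chen and Ghattas \cite{CG18} carried both routes over to saddle point
problems. Their main result is the convergence estimate
\cite[Theorem 7]{CG18}, together with its version for downward closed sets
\cite[Theorem 9]{CG18}. The energy argument does not see the Lagrange
multiplier. In the locally supported case they therefore add separate
estimates for the multiplier and for downward closed sets, both of which give
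a lower rate.

In this work we derive all of these results from one stability estimate,
Lemma~\ref{lem:stable}. The only substantial result we quote is Brezzi's
well-posedness theorem, which involves no parameters and is needed already to
define the solution. Several ingredients have precedents. Applying Young's
inequality to neighboring Taylor coefficients is the technique of
\cite{CCDS13,BCM17}, the H\"older step is that of \cite{BCM17}, and monotone
envelopes are used as in \cite{CCDS13}. Viewing all the coefficients of an
expansion as the unknown of one saddle point problem is standard in stochastic
Galerkin mixed methods \cite{EPSU09,BPS12}. Finitely many parameters are split
off in \cite{CDS11}, and absorbing a small remainder by a geometric series is
familiar from Newman's proof of Wiener's lemma \cite{Newman75}. What we have
not seen elsewhere is the use of Brezzi's theorem on the Taylor recursion with
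an \emph{arbitrary} right-hand side. This controls the multiplier at no extra
cost, and the resulting estimate can be iterated, which replaces the whole of
the first route.

In Sec.~\ref{sec:problem} we state the problem and the assumptions. In
Sec.~\ref{sec:sparse} we prove the stability estimate, deduce the summability
of the Taylor coefficients under each sparsity assumption, and obtain the
convergence rates in Theorems~\ref{thm:best} and~\ref{thm:closed}.
Sec.~\ref{sec:conclusions} concludes.

\section{Affine parametric saddle point problems}
\label{sec:problem}

\subsection{An abstract saddle point formulation}

Let $\cV$ and $\cQ$ be real Hilbert spaces and put $\cX=\cV\times\cQ$. All
products of Hilbert spaces carry the Hilbert product norm. For bounded
bilinear forms $a$ on $\cV\times\cV$ and $b$ on $\cV\times\cQ$, let
$\cV^0=\{v\in\cV: b(v,\cdot)=0\}$. The \emph{Brezzi conditions} with constants
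$\alpha,\beta,\gamma>0$ are
\begin{equation}\label{eq:brezzi}
\begin{aligned}
a(v,v)&\ge\alpha\|v\|_\cV^2 &&\forall v\in\cV^0,\\
\|b(\cdot,q)\|_{\cV'}&\ge\beta\|q\|_\cQ &&\forall q\in\cQ,\\
|a(w,v)|&\le\gamma\|w\|_\cV\|v\|_\cV &&\forall w,v\in\cV.
\end{aligned}
\end{equation}
The following theorem is classical; see \cite{Brezzi74} or
\cite[Sec.~4.2]{BBF13}.

\begin{theorem}[Brezzi]\label{thm:brezzi}
Under \eqref{eq:brezzi}, the operator $A:\cX\to\cX'$ given by
\[
\langle A(u,p),(v,q)\rangle=a(u,v)+b(v,p)+b(u,q)
\]
is an isomorphism, and $\|A^{-1}\|\le M(\alpha,\beta,\gamma)$ for a constant
that depends only on $\alpha,\beta,\gamma$.
\end{theorem}

Let $\cK$ be a Banach space of coefficients on a domain $D$. As is implicit in
\cite{CG18}, $\cK$ embeds continuously in $L^\infty(D)$ and contains $|\kappa|$
whenever it contains $\kappa$; the model case is $\cK=L^\infty(D)$. For
$\kappa\in\cK$ and data $F=(f,g)\in\cX'$, we seek $(u,p)\in\cX$ with
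\begin{equation}\label{eq:problem}
\left\{
\begin{aligned}
a(u,v;\kappa)+b(v,p)&=f(v) &&\forall v\in\cV,\\
b(u,q)&=g(q) &&\forall q\in\cQ.
\end{aligned}
\right.
\end{equation}

\begin{assumption}\label{ass:stable}
There are constants $0<\theta<\Theta$ and $\alpha,\beta,\gamma>0$ such that
the bounded bilinear forms $a(\cdot,\cdot;\kappa)$ and $b$ satisfy
\eqref{eq:brezzi} for every $\kappa\in\cK$ with $\theta\le\kappa\le\Theta$.
\end{assumption}

\subsection{Affine parametrization}

Throughout, $a(w,v;\kappa)=a_0(w,v)+a_1(w,v;\kappa)$, where $a_1$ is linear in
each of its three arguments. For all $w,v\in\cV$ and $\kappa\in\cK$ we require
\begin{align}
|a_1(w,v;\kappa)|&\le C_1\|\kappa\|_\infty\|w\|_\cV\|v\|_\cV,
\label{eq:bounded}\\
|a_1(w,v;\kappa)|&\le\tfrac12\big(a_1(w,w;|\kappa|)+a_1(v,v;|\kappa|)\big).
\label{eq:young}
\end{align}
These are the last two conditions in \cite[(9)]{CG18}, applied to $\pm w$. The
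first condition there will not be needed. Taking $w=v$ in \eqref{eq:young}
shows that $a_1(v,v;|\kappa|)\ge0$. The parameter domain is $U=[-1,1]^\bbN$.

\begin{assumption}\label{ass:affine}
There are $\kappa_j\in\cK$, $j\ge0$, and constants
$\kappa_{\min},\kappa_{\max}$ such that, for all $\bsy\in U$,
\[
\kappa(\bsy)=\kappa_0+\sum_{j\ge1}y_j\kappa_j\in\cK,
\qquad
\theta<\kappa_{\min}\le\kappa(\bsy)\le\kappa_{\max}<\Theta/2,
\]
where the series and the inequalities are understood pointwise in $D$.
\end{assumption}

Choosing the signs of the $y_j$ at each point of $D$, we find
\begin{equation}\label{eq:margin}
\sum_{j\ge1}|\kappa_j|\le\kappa_0-\kappa_{\min}\le\kappa_0\le\Theta .
\end{equation}
Sparsity is imposed in one of two ways. The first suits globally supported
bases, such as Karhunen--Lo\`eve modes. The second suits locally supported
ones, such as wavelets.

\begin{assumption}\label{ass:global}
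For some $s\in(0,1)$ we have $\sum_{j\ge1}\|\kappa_j\|_\cK^s<\infty$.
\end{assumption}

\begin{assumption}\label{ass:local}
There are $t\in(0,\infty)$, $\epsilon\in(\theta,\kappa_{\min})$ and numbers
$\rho_j>1$ such that
\[
\sum_{j\ge1}\rho_j|\kappa_j|\le\kappa_0-\epsilon
\quad\text{and}\quad
\sum_{j\ge1}\rho_j^{-t}<\infty .
\]
In this case we set $s=2t/(2+t)$, so that $1/s=1/2+1/t$.
\end{assumption}

\section{Sparse polynomial approximations}
\label{sec:sparse}

Let $\cF$ be the set of finitely supported sequences $\bsnu$ of nonnegative
integers, and let $\cF_J$ consist of those supported in $\{1,\dots,J\}$. We
write $|\bsnu|=\sum_j\nu_j$, $\bsnu!=\prod_j\nu_j!$ and
$\bsy^\bsnu=\prod_jy_j^{\nu_j}$. The $j$th unit sequence is $\bse_j$, and
$\bsmu\preceq\bsnu$ means that $\mu_j\le\nu_j$ for all $j$. A term whose
multi-index has a negative entry is understood to be zero.

Let $A(\bsy)$ be the operator of \eqref{eq:problem} at $\kappa(\bsy)$. It is
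invertible by Theorem~\ref{thm:brezzi}, and
$(u(\bsy),p(\bsy))=A(\bsy)^{-1}F$. For finitely supported $\bsy$,
\[
A(\bsy)=A_0+\sum_{j\ge1}y_jA_j,
\qquad
\langle A_j(u,p),(v,q)\rangle=a_1(u,v;\kappa_j)\quad(j\ge1),
\]
where $A_0=A(\bszero)$ and $\|A_j\|\le C_1\|\kappa_j\|_\infty$ for $j\ge1$.
Since operator inversion is smooth, the Taylor coefficients
\[
t_\bsnu=(t^u_\bsnu,t^p_\bsnu)
=\frac1{\bsnu!}\,\partial^\bsnu(u,p)(\bszero)\in\cX
\]
exist. Leibniz's rule applied to $A(\bsy)(u(\bsy),p(\bsy))=F$ gives
\begin{equation}\label{eq:recursion}
A_0t_\bsnu+\sum_{j\ge1}A_jt_{\bsnu-\bse_j}=\delta_{\bsnu,\bszero}F,
\qquad\bsnu\in\cF.
\end{equation}
For a finite set $\Lambda\subset\cF$, the sparse Taylor approximation of $u$
is $T_\Lambda u(\bsy)=\sum_{\bsnu\in\Lambda}t^u_\bsnu\bsy^\bsnu$, and likewise
for $p$. All the convergence rates will follow from
\begin{equation}\label{eq:goal}
\sum_{\bsnu\in\cF}\omega_\bsnu\|t_\bsnu\|_\cX^s<\infty,
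\qquad
\omega_\bsnu:=\prod_{j\ge1}(1+\nu_j)=\#\{\bsmu\in\cF:\bsmu\preceq\bsnu\}.
\end{equation}
The factor $\omega_\bsnu$ is included for the sake of downward closed sets.

\subsection{Stability of the Taylor recursion}

Given positive weights $\rho_1,\dots,\rho_J$ and a family
$z=(z_\bsla)_{\bsla\in\cF_J}$ in $\cX$ or in $\cX'$, put
\[
\|z\|_\bsrho=\Big(\sum_{\bsla\in\cF_J}
\big(\bsrho^\bsla\|z_\bsla\|\big)^2\Big)^{1/2}\in[0,\infty].
\]
From now on $M:=M(\alpha,\beta,\gamma+C_1\Theta)$. This constant depends
neither on $J$ nor on the weights.

\begin{lemma}\label{lem:stable}
Let Assumptions~\ref{ass:stable} and~\ref{ass:affine} hold, and suppose that
$\psi:=\sum_{j=1}^J\rho_j|\kappa_j|\le\kappa_0-\theta$. If $z_\bsla\in\cX$ and
$h_\bsla\in\cX'$ satisfy
\begin{equation}\label{eq:system}
A_0z_\bsla+\sum_{j=1}^JA_jz_{\bsla-\bse_j}=h_\bsla,\qquad\bsla\in\cF_J,
\end{equation}
then $\|z\|_\bsrho\le M\|h\|_\bsrho$.
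\end{lemma}

\begin{proof}
Fix $n$ and consider the finite set $\Lambda=\{\bsla\in\cF_J:|\bsla|\le n\}$.
On the product spaces $\cV^\Lambda$ and $\cQ^\Lambda$ define the bounded
bilinear forms
\begin{gather*}
\mathbf a(w,v)=\sum_{\bsla\in\Lambda}a(w_\bsla,v_\bsla;\kappa_0)
+\mathbf c(w,v),
\qquad
\mathbf b(v,q)=\sum_{\bsla\in\Lambda}b(v_\bsla,q_\bsla),\\
\mathbf c(w,v)=\sum_{\bsla\in\Lambda}\sum_{j=1}^J
\rho_j\,a_1(w_{\bsla-\bse_j},v_\bsla;\kappa_j).
\end{gather*}
Apply \eqref{eq:young} to each term of $\mathbf c$. For fixed $j$, each element
of $\Lambda$ occurs at most once as $\bsla-\bse_j$, and the form
$a_1(\cdot,\cdot;|\kappa_j|)$ is positive semidefinite. Hence
\begin{equation}\label{eq:coupling}
|\mathbf c(w,v)|\le\frac12\sum_{\bsla\in\Lambda}
\big(a_1(w_\bsla,w_\bsla;\psi)+a_1(v_\bsla,v_\bsla;\psi)\big).
\end{equation}

We check the three conditions \eqref{eq:brezzi} for $\mathbf a$ and
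$\mathbf b$. The kernel of $\mathbf b$ is $(\cV^0)^\Lambda$. For $v$ in this
kernel, \eqref{eq:coupling} and $\theta\le\kappa_0-\psi\le\Theta$ give
\[
\mathbf a(v,v)\ge\sum_{\bsla\in\Lambda}a(v_\bsla,v_\bsla;\kappa_0-\psi)
\ge\alpha\|v\|^2 .
\]
Next, $\|\mathbf b(\cdot,q)\|^2=\sum_{\bsla\in\Lambda}
\|b(\cdot,q_\bsla)\|_{\cV'}^2\ge\beta^2\|q\|^2$. Finally, \eqref{eq:coupling}
and \eqref{eq:bounded} give $|\mathbf a(w,v)|\le\gamma+C_1\Theta$ for unit
vectors $w,v$.

By Theorem~\ref{thm:brezzi}, the operator associated with $\mathbf a$ and
$\mathbf b$ has an inverse of norm at most $M$. Multiplying \eqref{eq:system}
by $\bsrho^\bsla$ shows that this operator maps
$(\bsrho^\bsla z_\bsla)_{\bsla\in\Lambda}$ to
$(\bsrho^\bsla h_\bsla)_{\bsla\in\Lambda}$. The claim follows on letting
$n\to\infty$.
\end{proof}

\subsection{$\ell^s$-summability by a geometric series}

For globally supported bases we use Lemma~\ref{lem:stable} in the first $J$
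parameters and move the others to the right-hand side. Because $M$ does not
depend on $J$, their contribution is small when $J$ is large.

\begin{lemma}\label{lem:global}
Assumptions~\ref{ass:stable}, \ref{ass:affine} and~\ref{ass:global} imply
\eqref{eq:goal}.
\end{lemma}

\begin{proof}
Put $d_j=MC_1\|\kappa_j\|_\infty$ and choose $J$ with
$\sum_{j>J}d_j^s\le1/4$. Take
\[
\rho_1=\dots=\rho_J=\tau:=1+(\kappa_{\min}-\theta)/\Theta>1 .
\]
By \eqref{eq:margin} we have $\tau\sum_{j\ge1}|\kappa_j|\le\kappa_0-\theta$,
so Lemma~\ref{lem:stable} applies.

Let $\cG\subset\cF$ consist of the indices supported in $\{j>J\}$. Each
$\bsnu\in\cF$ is uniquely a sum $\bsla+\bsmu$ with $\bsla\in\cF_J$ and
$\bsmu\in\cG$. For fixed $\bsmu$, \eqref{eq:recursion} says that
$z_\bsla=t_{\bsla+\bsmu}$ solves \eqref{eq:system} with
\[
h_\bsla=\delta_{\bsla+\bsmu,\bszero}F-\sum_{j>J}A_jt_{\bsla+\bsmu-\bse_j}.
\]
By Lemma~\ref{lem:stable} and the triangle inequality, the norms
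$S_\bsmu=\|(t_{\bsla+\bsmu})_{\bsla\in\cF_J}\|_\bsrho$ satisfy
\[
S_\bszero\le M\|F\|_{\cX'},
\qquad
S_\bsmu\le\sum_{j>J}d_jS_{\bsmu-\bse_j}\quad(\bsmu\ne\bszero).
\]
The function $x\mapsto x^s$ is subadditive. With $\bsmu$ ranging over $\cG$,
we obtain for $k\ge1$
\[
\sum_{|\bsmu|=k}S_\bsmu^s
\le\sum_{j>J}d_j^s\sum_{|\bsmu|=k}S_{\bsmu-\bse_j}^s
\le\frac14\sum_{|\bsmu|=k-1}S_\bsmu^s,
\quad\text{and hence}\quad
\sum_{|\bsmu|=k}S_\bsmu^s\le4^{-k}S_\bszero^s .
\]
Since $\|t_{\bsla+\bsmu}\|_\cX\le\tau^{-|\bsla|}S_\bsmu$ and
$\omega_{\bsla+\bsmu}\le\omega_\bsla2^{|\bsmu|}$, we conclude that
\[
\sum_{\bsnu\in\cF}\omega_\bsnu\|t_\bsnu\|_\cX^s
\le\sum_{\bsla\in\cF_J}\omega_\bsla\tau^{-s|\bsla|}
\sum_{k\ge0}2^k4^{-k}S_\bszero^s
=\frac{2S_\bszero^s}{(1-\tau^{-s})^{2J}}<\infty.\qedhere
\]
\end{proof}

\subsection{$\ell^s$-summability by H\"older's inequality}

For locally supported bases we use Lemma~\ref{lem:stable} in all the
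parameters and then argue as in \cite[Corollaries 2.1 and 3.1]{BCM17}.

\begin{lemma}\label{lem:local}
Assumptions~\ref{ass:stable}, \ref{ass:affine} and~\ref{ass:local} imply
\eqref{eq:goal}.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:stable} to $z_\bsla=t_\bsla$ and
$h_\bsla=\delta_{\bsla,\bszero}F$, with the weights of
Assumption~\ref{ass:local}. Letting $J\to\infty$ gives
\begin{equation}\label{eq:weighted}
\sum_{\bsnu\in\cF}\big(\bsrho^\bsnu\|t_\bsnu\|_\cX\big)^2
\le M^2\|F\|_{\cX'}^2 .
\end{equation}
As $s/2+s/t=1$, H\"older's inequality yields
\[
\sum_{\bsnu\in\cF}\omega_\bsnu\|t_\bsnu\|_\cX^s
\le M^s\|F\|_{\cX'}^s
\Big(\sum_{\bsnu\in\cF}\omega_\bsnu^{t/s}\bsrho^{-t\bsnu}\Big)^{s/t}.
\]
The numbers $\rho_j^{-t}$ are less than $1$ and tend to $0$, so
$\eta=\max_j\rho_j^{-t}<1$ and $C=\sum_{k\ge1}(1+k)^{t/s}\eta^{k-1}$ is finite.
The last sum therefore equals
\[
\prod_{j\ge1}\sum_{k\ge0}(1+k)^{t/s}\rho_j^{-tk}
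\le\prod_{j\ge1}\big(1+C\rho_j^{-t}\big)<\infty.\qedhere
\]
\end{proof}

\subsection{Dimension-independent convergence}

The passage from \eqref{eq:goal} to convergence rates is standard, and we
include it for completeness. For $0<\sigma<1$ put $r(\sigma)=1/\sigma-1$.

\begin{theorem}\label{thm:best}
Let Assumptions~\ref{ass:stable} and~\ref{ass:affine} hold, together with
either Assumption~\ref{ass:global}, or Assumption~\ref{ass:local} with $s<1$
(that is, $t<2$). Let $\Lambda^u_N$ and $\Lambda^p_N$ be sets of indices of $N$
largest values of $\|t^u_\bsnu\|_\cV$ and of $\|t^p_\bsnu\|_\cQ$. Then for all
$\sigma\in[s,1)$ and $N\ge1$,
\begin{equation}\label{eq:rates}
\begin{aligned}
\sup_{\bsy\in U}\|u(\bsy)-T_{\Lambda^u_N}u(\bsy)\|_\cV
&\le\big\|(\|t^u_\bsnu\|_\cV)_{\bsnu\in\cF}\big\|_{\ell^\sigma(\cF)}
\,N^{-r(\sigma)},\\
\sup_{\bsy\in U}\|p(\bsy)-T_{\Lambda^p_N}p(\bsy)\|_\cQ
&\le\big\|(\|t^p_\bsnu\|_\cQ)_{\bsnu\in\cF}\big\|_{\ell^\sigma(\cF)}
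\,N^{-r(\sigma)},
\end{aligned}
\end{equation}
and the right-hand sides are finite.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:global} or~\ref{lem:local}, the sequence
$(\|t_\bsnu\|_\cX)$ lies in $\ell^s\subset\ell^\sigma\subset\ell^1$. We first
identify the sum of the Taylor series. Fix $\bsy\in U$ and let
$\bsy_J=(y_1,\dots,y_J,0,\dots)$. Multiplying \eqref{eq:recursion} by
$\bsy^\bsnu$ and summing over $\cF_J$ gives
$A(\bsy_J)\sum_{\bsnu\in\cF_J}t_\bsnu\bsy^\bsnu=F$. By \eqref{eq:bounded}, the
norm $\|A(\bsy)-A(\bsy_J)\|$ is at most $C_1\sum_{j>J}\|\kappa_j\|_\infty$
under Assumption~\ref{ass:global}, and at most
$C_1\Theta\sup_{j>J}\rho_j^{-1}$ under Assumption~\ref{ass:local}. In either
case it tends to $0$ as $J\to\infty$. Thus
$\sum_{\bsnu\in\cF}t_\bsnu\bsy^\bsnu=A(\bsy)^{-1}F=(u(\bsy),p(\bsy))$.

Let $c_\bsnu$ denote $\|t^u_\bsnu\|_\cV$ or $\|t^p_\bsnu\|_\cQ$. Since
$|\bsy^\bsnu|\le1$, the error of truncation to any set $\Lambda$ is at most
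$\sum_{\bsnu\notin\Lambda}c_\bsnu$. It remains to use Stechkin's argument. If
$\Lambda$ indexes $N$ largest terms of a nonnegative sequence
$c\in\ell^\sigma$, then $Nc_\bsnu^\sigma\le\|c\|_{\ell^\sigma}^\sigma$ for
$\bsnu\notin\Lambda$, and so
\begin{equation}\label{eq:stechkin}
\sum_{\bsnu\notin\Lambda}c_\bsnu
\le\big(N^{-1/\sigma}\|c\|_{\ell^\sigma}\big)^{1-\sigma}
\sum_{\bsnu\in\cF}c_\bsnu^\sigma
=\|c\|_{\ell^\sigma}N^{-r(\sigma)}.
\end{equation}
This proves \eqref{eq:rates}.
\end{proof}

A set $\Lambda\subset\cF$ is \emph{downward closed} if
$\bsmu\preceq\bsnu\in\Lambda$ implies $\bsmu\in\Lambda$. The \emph{monotone
envelope} of a nonnegative sequence $c$ is
$c^*_\bsnu=\sup_{\bsmu\succeq\bsnu}c_\bsmu$, and
$\|c\|_{\ell^\sigma_m(\cF)}:=\|c^*\|_{\ell^\sigma(\cF)}$.

\begin{theorem}\label{thm:closed}
Under the assumptions of Theorem~\ref{thm:best}, there are nested sequences of
downward closed sets $(\Lambda^u_N)_{N\ge1}$ and $(\Lambda^p_N)_{N\ge1}$ that
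index $N$ largest terms of the monotone envelopes of $(\|t^u_\bsnu\|_\cV)$ and
$(\|t^p_\bsnu\|_\cQ)$. For these sets and all $\sigma\in[s,1)$,
\eqref{eq:rates} holds with $\ell^\sigma_m(\cF)$ in place of
$\ell^\sigma(\cF)$, and the right-hand sides are finite.
\end{theorem}

\begin{proof}
Let $c$ be either of the two sequences. Bounding a supremum by a sum and using
\eqref{eq:goal}, we get
\[
\sum_{\bsnu\in\cF}(c^*_\bsnu)^s
\le\sum_{\bsnu\in\cF}\sum_{\bsmu\succeq\bsnu}c_\bsmu^s
=\sum_{\bsmu\in\cF}\omega_\bsmu c_\bsmu^s<\infty .
\]
In particular $c^*$ attains a maximum on every nonempty subset of $\cF$. Start
from $\Lambda_0=\emptyset$. Among the maximizers of $c^*$ outside
$\Lambda_{N-1}$, pick an index $\bsnu$ with least $|\bsnu|$ and add it to form
$\Lambda_N$. Any other index $\bsmu\preceq\bsnu$ has $c^*_\bsmu\ge c^*_\bsnu$
and $|\bsmu|<|\bsnu|$, so it already lies in $\Lambda_{N-1}$. Hence the sets
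are downward closed. As $c\le c^*$, the error bound follows from
\eqref{eq:stechkin} applied to $c^*$.
\end{proof}

\begin{remark}
The estimates of \cite[Theorems 7 and 9]{CG18} are the cases $\sigma=s$ and
$\sigma=t<1$ of Theorems~\ref{thm:best} and~\ref{thm:closed}, with the same
constants. Under Assumption~\ref{ass:local}, the rate $r(s)=1/t-1/2$ is
obtained in \cite{CG18} only for $u$ on unrestricted index sets. For $p$, and
for both unknowns on downward closed sets, the rate there is $r(t)=1/t-1$ and
requires $t<1$. Here the rate is $r(s)$ in all cases and for all $t<2$. The
bound \eqref{eq:weighted} also supplies the weighted $\ell^2$-summability for
$p$, which the energy argument of \cite{CG18} does not give.
\end{remark}

\begin{remark}
The summability exponent $s$ for $p$ in Lemma~\ref{lem:local} cannot be
lowered; compare the elliptic example in \cite[Sec.~4.1]{BCM17}. Take
$\cV=\cQ=L^2(0,1)$, $a(w,v;\kappa)=\int\kappa wv$, $b(v,q)=\int vq$ and $f=g$,
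so that $u=g$ and $p=(1-\kappa)g$. Let $\chi_j$ be the indicator functions of
disjoint intervals, and let the numbers $\xi_j\in(0,1/4]$ form a sequence in
$\ell^t$ that lies in no $\ell^{t'}$ with $t'<t$. For $\kappa_0=1$ and
$\kappa_j=\xi_j\chi_j$, Assumptions~\ref{ass:stable}, \ref{ass:affine}
and~\ref{ass:local} hold with $\theta=1/4$, $\epsilon=1/2$, $\Theta=3$ and
$\rho_j=1/(2\xi_j)$. Choose $g$ with $\|\chi_jg\|_{L^2}=\xi_j^{t/2}$. Then
$\|t^p_{\bse_j}\|_\cQ=\xi_j^{t/s}$, which is not $\ell^\sigma$-summable for any
$\sigma<s$.

In this example $t^p_\bszero=0$, so no set of $N$ largest coefficients of $p$
is downward closed. The reference to the largest coefficients in the statement
of \cite[Theorem 9]{CG18} must therefore be read as a reference to their
monotone envelope. This is what the proof in \cite{CG18} uses and what
Theorem~\ref{thm:closed} states.
\end{remark}

\section{Conclusions}
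\label{sec:conclusions}

The Taylor recursion of an affine parametric saddle point problem is itself a
saddle point problem, and it is stable uniformly in the polynomial degree and
the number of parameters. This fact gives the dimension-independent rates of
\cite{CG18} for both unknowns, under both sparsity assumptions, and on both
unrestricted and downward closed index sets. For locally supported bases it
gives the rate $1/t-1/2$ throughout. Taking $\cQ=\{0\}$, we also obtain a proof
of the Taylor summability theorem of \cite{CDS11} for elliptic equations in
which Theorem~\ref{thm:brezzi} reduces to the Lax--Milgram lemma.

\end{document}
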